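\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\dn}{\operatorname{dn}}
\newcommand{\dist}{\operatorname{dist}}

\title{Long refractory period in near-critical networks of excitable nodes: exact lifetime exponent, hidden time-reversal symmetry and optimal coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of excitable nodes with a refractory period can sustain steady or oscillating activity, but near the critical point a finite network eventually falls silent. We determine how long the activity lasts in the model of Moosavi, Montakhab and Valizadeh, on a dense random network with quenched weights. We assume that the refractory period $m$ is long, that the number of nodes satisfies $N\gg m^3$, and that the coupling is $\lambda=1+\alpha/m$ with $\alpha>0$ fixed. We prove that macroscopic activity lasts for $m\exp[(\Phi(\alpha)+o(1))N/m^3]$ steps, and we find $\Phi$ in closed form. In the steady phase $\alpha\le\pi^2/2$ it equals $\alpha^2-\alpha^3/6$. In the oscillating phase it is a polynomial in the complete elliptic integrals and their modulus. The exponent has a unique maximum, $16/3$, at $\alpha=4$, and it decays exponentially for large $\alpha$. The calculation is possible because the large fluctuations obey detailed balance with respect to an explicit free energy, although each node runs through an irreversible cycle. In the same limit we prove a Boltzmann law for the fluctuations of the sustained activity and find the duration of long avalanches started from one node.
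\end{abstract}

\section*{Introduction}

A refractory period limits the activity of an excitable network and can keep it at a moderate level without inhibition. Moosavi, Montakhab and Valizadeh \cite{MMV} studied this effect in a probabilistic model of the kind used to describe cortical criticality \cite{KC,LSOSR}. From mean-field calculations and simulations they found self-sustained steady activity for couplings $1<\lambda<\lambda_p$. Above $\lambda_p$ they found oscillations whose period is twice the refractory period. They observed that this picture persists for long refractory periods.

The silent state of this model is absorbing. To call the activity self-sustained is therefore to make a statement about its lifetime, and one would like to know how the lifetime depends on the size, the coupling and the refractory period. Mean-field equations cannot decide this, because the activity is ended by a rare fluctuation. The same question arises for an epidemic with temporary immunity.

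For the Markovian SIRS epidemic, exponential lower bounds on the lifetime are known on expanders and on sparse random graphs \cite{FGKKP,LN}. In a well-mixed population the exponent is the value of a variational problem \cite{KP}. Exit times of noisy delay equations have also been estimated in variational form \cite{Lip}. Such problems can be solved when the process has a reversible structure \cite{BC}, or when it reduces to one slow variable \cite{KM}. Otherwise they are usually treated numerically \cite{CS}. For extinction from a limit cycle, Smith and Meerson \cite{SM} computed the exponent numerically in a predator--prey model. They observed a jump of its second derivative at the Hopf bifurcation and left the analytical calculation of the jump open. We know of no closed formula for a network with a fixed refractory period in a regime where the memory matters, and in particular none in the oscillating phase.

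Here we obtain such a formula for the model of ref.~\cite{MMV}, with a long refractory period $m$ and $\lambda-1$ of order $1/m$. This range contains both the steady and the oscillating phase. The memory is then as long as the relaxation time, so there is no reduction to one variable. The new ingredient is a symmetry: the costs of a fluctuation and of its time reversal differ by the increment of an explicit functional of the last $m$ steps. Equilibrium delay processes have been constructed before by adapting the noise to the delay \cite{HRLK}. Here the symmetry appears with the network's own noise.

Two parts of our work rest on earlier ideas. The noiseless limit of the model is a delay equation studied by Nakata \cite{Nak}, who determined its Hopf point and constructed its periodic solution in elliptic functions. The passage from path costs to lifetimes follows the strategy of Freidlin and Wentzell \cite{FW}, including their use of reversed relaxation paths. We prove the estimates that this strategy needs, since our setting has quenched disorder, memory and an absorbing boundary.

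The next section defines the model. We then state and prove the results, and end with some remarks on their scope. The proofs of two probabilistic lemmas are given in the Appendix.

\section*{Model}

There are $N$ nodes with connection weights $w_{ij}\ge0$. Let $A_t$ be the set of nodes active at step $t$, and let $x_t=|A_t|$. The nodes in $R_t=A_t\cup\dots\cup A_{t-m+1}$ cannot fire at step $t+1$. The other nodes fire independently, with probabilities
\begin{equation}\label{model}
\pi_i=\min(y_i,1),\qquad y_i=\sum_{j\in A_t}w_{ij}.
\end{equation}
This is the model in the Appendix of ref.~\cite{MMV}, with $m=1+r$. We use only the bounds $y_i-y_i^2\le\pi_i\le y_i$, so the results also hold for the firing rule $\pi_i=1-\prod_{j\in A_t}(1-w_{ij})$ of ref.~\cite{KC}. The \emph{state} is the list of disjoint sets $(A_{t-m},\dots,A_t)$. The \emph{lifetime} is $D=\min\{t\ge0:x_t=0\}$.

Unless stated otherwise, $N\to\infty$ with
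\begin{equation}\label{scaling}
m\to\infty,\qquad \Omega:=N/m^3\to\infty,\qquad m(\lambda-1)\to\alpha\in(0,\infty).
\end{equation}
Either $m$ or $\Omega$ may grow arbitrarily slowly. The weights are fixed. We assume that for some constant $C_0$ and all sets of nodes $R,A$,
\begin{equation}\label{weights}
w_{ij}\le\frac{C_0}N,\qquad
\max_j\Big|\sum_iw_{ij}-\lambda\Big|=o\Big(\frac1m\Big),\qquad
\Big|\sum_{i\in R,\,j\in A}\Big(w_{ij}-\frac\lambda N\Big)\Big|\le C_0\sqrt{\frac{|R||A|}N}.
\end{equation}
In ref.~\cite{MMV} each directed edge is present independently with a fixed probability $q$, and has a uniform weight in $[0,2\lambda/(qN)]$. This network satisfies (\ref{weights}) with probability tending to one whenever $m=O(N^{1/3})$. Indeed, Hoeffding's inequality bounds the errors of the column sums by $O(\sqrt{\log N/N})$. It also shows that the last condition fails for a given pair of sets with probability at most $2e^{-cC_0^2N}$, and there are $4^N$ pairs.

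From now on, \emph{time} is measured in units of $m$ steps. The rescaled activity is
\[
u^N(s)=\frac{x_{ms}}{\Omega m}=\frac{m^2}{N}\,x_{ms},
\]
interpolated linearly between steps. The \emph{profile} of a function $u$ at time $s$ is $u_{[s]}(\tau)=u(s-1+\tau)$, $0\le\tau\le1$. We write $\|\cdot\|$ for the supremum norm. A profile $\varphi\ge0$, or a state with that profile, is \emph{$L$-macroscopic} if $\|\varphi\|\le L$ and $\varphi(1)\ge1/L$. The letters $c,C$ denote positive constants independent of $N$.

\section*{Results}

Let $K$ and $E$ be the complete elliptic integrals of modulus $k$. For $\alpha>\pi^2/2$, let $k\in(0,1)$ be the unique solution of $2KE=\alpha$. Define
\begin{equation}\label{Phi}
\Phi(\alpha)=
\begin{cases}
\alpha^2-\alpha^3/6, & \alpha\le\pi^2/2,\\[3pt]
\frac43K^3\big[(2-k^2)E+(1-k^2)K-E^3\big], & \alpha>\pi^2/2.
\end{cases}
\end{equation}

\begin{theorem}[Lifetime]\label{T1}
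Assume (\ref{scaling}) and (\ref{weights}). For every fixed $L$, uniformly over $L$-macroscopic initial states,
\[
\frac{m^3}N\log\frac Dm\to\Phi(\alpha)\quad\text{in probability},\qquad
\frac{m^3}N\log\frac{\EE D}m\to\Phi(\alpha).
\]
If instead $N/m^3$ stays in a compact subset of $(0,\infty)$, with the other assumptions unchanged, then $\EE D=O(m)$ uniformly over all initial states.
\end{theorem}

We will show that $\Phi$ is positive and continuously differentiable. It increases up to $\Phi(4)=16/3$ and decreases afterwards. Its second derivative jumps by $4$ at $\alpha=\pi^2/2$, and $\Phi(\alpha)\sim4\alpha^3e^{-\alpha}$ as $\alpha\to\infty$.

The number $\Phi$ is the depth of the well of a \emph{free energy}. For a profile $\varphi\ge0$ with $\sqrt\varphi\in H^1(0,1)$, put
\begin{equation}\label{F}
F(\varphi)=\int_0^1\Big(\frac{\varphi'^2}{2\varphi}-\varphi^2\Big)d\tau
-p\,\big(\varphi(0)+\varphi(1)\big)+\frac{\alpha^3-p^3}6,
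\qquad p=\alpha-\int_0^1\varphi .
\end{equation}
Here $\varphi'^2/(2\varphi)$ means $2((\sqrt\varphi)')^2$, so that $F(0)=0$. For all other profiles put $F=\infty$. Let $\M$ be the set of profiles of the function
\begin{equation}\label{wave}
\bar u(s)=\alpha\quad(\alpha\le\pi^2/2),\qquad
\bar u(s)=2K^2\dn^2(Ks,k)\quad(\alpha>\pi^2/2).
\end{equation}
The second function has period $2$. It is Nakata's periodic solution \cite{Nak}, written with a different modulus.

\begin{theorem}[Boltzmann law]\label{T2}
Assume (\ref{scaling}) and (\ref{weights}), and start from $L$-macroscopic states. Let $s_N\in m^{-1}\mathbb N$ satisfy $e^{a\Omega}\le s_N\le e^{b\Omega}$, where $0<a<b<\Phi(\alpha)$. Then the uniform distance from $u^N_{[s_N]}$ to $\M$ tends to zero in probability. For every positive continuous profile $\omega$,
\[
\lim_{\rho\downarrow0}\,\limsup_{N\to\infty}\frac1\Omega\log\PP\big(\|u^N_{[s_N]}-\omega\|<\rho\big)=-\big(F(\omega)+\Phi(\alpha)\big),
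\]
and the same holds with $\liminf$.
\end{theorem}

\begin{theorem}[Avalanches]\label{T3}
Assume (\ref{scaling}) and (\ref{weights}). Start with one active node and no earlier activity. Then
\[
m\,\PP\big(D>me^{a\Omega}\big)\to
\begin{cases}2\alpha,&0<a<\Phi(\alpha),\\ 0,&a>\Phi(\alpha).\end{cases}
\]
\end{theorem}

\subsection*{Mean-field analysis and the cost of fluctuations}

We allow any bounded measurable function $\varphi\ge0$ on $[0,1]$ as an initial profile. Profiles $\varphi^N$ \emph{converge weakly} to $\varphi$ if they are uniformly bounded, their primitives converge uniformly, and $\varphi^N(1)\to\varphi(1)$. Every bounded sequence has a weakly convergent subsequence.

A \emph{path from $\varphi$} is a function $u\ge0$ on $[-1,T]$ that is continuous on $[0,T]$ and has $u_{[0]}=\varphi$. We call it positive if it is positive on $[0,T]$. For a path we write
\[
v(s)=u(s-1),\qquad p(s)=\alpha-\int_{s-1}^su,\qquad\text{so that}\quad p'=v-u .
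\]
To leading order, the activity dependent branching ratio of ref.~\cite{MMV} is $1+p/m$. The mean-field equation and the \emph{action} of a path are
\begin{equation}\label{action}
u'=up,\qquad S_T(u)=\int_0^T\frac{(u'-up)^2}{2u}\,ds .
\end{equation}
Precisely, $S_T(u)=2\int_0^T(\psi'-p\psi/2)^2$ if $\psi=\sqrt u\in H^1(0,T)$, and $S_T(u)=\infty$ otherwise. A path of zero action is called a \emph{solution}. Each profile starts a unique solution. It is positive if $\varphi(1)>0$ and vanishes for $s\ge0$ otherwise.

The action has the dual form
\begin{equation}\label{dual}
S_T(u)=\sup_{\theta\in C^1[0,T]}J_\theta(u),\qquad
J_\theta(u)=[\theta u]_0^T-\int_0^T\big(\theta'+\theta p+\tfrac12\theta^2\big)u\,ds.
\end{equation}
Indeed, by the Riesz representation theorem the supremum is finite exactly when $u'=u(p+g)$ with $g\in L^2(u\,ds)$, and it then equals $\frac12\int g^2u$. Hence $S_T$ is lower semicontinuous under weak convergence of the initial profile together with uniform convergence on $[0,T]$. Paths with bounded initial profiles and bounded action form a relatively compact set for this convergence. To see this, note that $p\le\alpha$ bounds $\psi$ by Gronwall's inequality, and then $\psi'$ is bounded in $L^2$.

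The next two lemmas are proved in the Appendix.

\begin{lemma}\label{apriori}
The following hold for large $N$ and every initial state, even if $\Omega$ is only bounded below.
\begin{itemize}
\item[(a)] For each integer $T$ there is $c>0$ such that $\PP(\max_{[0,T]}u^N\ge L)\le e^{-\Omega(cL-u^N(0))}$ for all $L$.
\item[(b)] There is a constant $L_0$ such that $\PP(\|u^N_{[2]}\|\le L_0)\ge1/2$.
\item[(c)] There is a constant $B$ such that $\PP(D\le m)\ge e^{-Bx_0/m}-e^{-cN/m}$.
\end{itemize}
\end{lemma}

In (c), note that $x_0/m=\Omega u^N(0)$ and $N/m=\Omega m^2$.

\begin{lemma}\label{ldp}
Let the initial profiles converge weakly to $\varphi$, and let $T$ be an integer.
\begin{itemize}
\item[(a)] For closed $\mathcal C\subset C[0,T]$, we have $\limsup\Omega^{-1}\log\PP(u^N\in\mathcal C)\le-\inf_{\mathcal C}S_T$. The infimum is over paths from $\varphi$.
\item[(b)] For every positive path $u$ from $\varphi$ and every $\rho>0$,
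\[
\liminf\Omega^{-1}\log\PP\big(\max_{[0,T]}|u^N-u|<\rho\big)\ge-S_T(u).
\]
\end{itemize}
\end{lemma}

\subsection*{Time-reversal symmetry}

\begin{lemma}[Detailed balance]\label{balance}
Let $\sqrt u\in H^1(-1,T)$, and let $\check u(s)=u(T-1-s)$ be the reversed path. Then
\begin{equation}\label{db}
S_T(u)-S_T(\check u)=F(u_{[T]})-F(u_{[0]}).
\end{equation}
\end{lemma}

\begin{proof}
The substitution $s\mapsto T-s$ gives $S_T(\check u)=\int_0^T(v'+vp)^2/(2v)\,ds$, where $v$ and $p$ belong to the original path. The difference of the two integrands is therefore
\[
\frac{u'^2}{2u}-\frac{v'^2}{2v}-(u'+v')p+\frac12(u-v)p^2 .
\]
On the other hand, for almost every $s$,
\[
\frac d{ds}F(u_{[s]})=\frac{u'^2}{2u}-\frac{v'^2}{2v}-u^2+v^2-(u'+v')p-(u+v)p'-\frac12p^2p'.
\]
The two expressions agree because $p'=v-u$.
\end{proof}

Thus $F$ does not increase along solutions, and raising $F$ by $h$ costs an action of at least $h$. Also, $F$ is invariant under the reflection $\tau\mapsto1-\tau$. We need two more properties.

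\medskip\noindent
(F1) \emph{The sublevel sets of $F$ are compact in $C[0,1]$.}
Let $M=\int_0^1\varphi$ and $P(\tau)=M/2-\int_0^\tau\varphi$. Expanding the inequality $\int(\varphi'-\varphi P)^2/(2\varphi)\ge0$ gives
\[
F(\varphi)\ge\Big(\frac M2-\alpha\Big)\big(\varphi(0)+\varphi(1)\big)+\frac{\alpha^3+(M-\alpha)^3}6-\frac{M^3}{24}.
\]
So $M$ is bounded on a sublevel set. For $\psi=\sqrt\varphi$ we have $\|\varphi\|\le M+2\sqrt M\|\psi'\|_{L^2}$. It follows that $F\ge2\|\psi'\|_{L^2}^2-C\|\psi'\|_{L^2}-C$ on that set, and $\psi$ is bounded in $H^1$. The set is closed by weak lower semicontinuity of $\int\psi'^2$.

\medskip\noindent
(F2) \emph{For a path of finite action and $s\ge2$, the difference between $F(u_{[s]})$ and the action on $[s-1,s]$ is a continuous function of $u|_{[s-2,s]}$ in the uniform norm.}
The terms $u'^2/(2u)$ cancel. The only other term containing a derivative is $\int u'p=[up]-\int u(v-u)$.

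\subsection*{Steady and oscillatory states}

Let $\mathcal P$ be the set of profiles of positive $2$-periodic solutions for which $u(s)u(s-1)$ is constant. It contains the constant profile $\alpha$.

\begin{lemma}\label{landscape}
\begin{itemize}
\item[(a)] If a positive solution has $F(u_{[2]})=F(u_{[0]})<\infty$, then $u_{[0]}\in\mathcal P$.
\item[(b)] $F$ takes finitely many values on $\mathcal P$.
\item[(c)] The minimum of $F$ is $-\Phi(\alpha)<0$. The set of minimizers is $\M$, and $\M\subset\mathcal P$.
\item[(d)] No element of $\mathcal P\setminus\M$ is a local minimum of $F$ in $H^1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{db}) the reversed path has zero action, so $v'=-vp$ on $[0,2]$. Hence $uv$ is constant there, equal to $u(1)u(0)>0$. This gives $u_{[2]}=u_{[0]}$, and the solution is $2$-periodic by uniqueness.

(b) We reduce to an ordinary differential equation, as in ref.~\cite{Nak}. For a solution with profiles in $\mathcal P$ we have $v'=-vp$, that is, $p(s-1)=-p(s)$. Therefore $u$ has mean $\alpha$, and $p^2/2+u+v$ is a constant, say $2\nu$. For $\psi=\sqrt u$ we obtain
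\begin{equation}\label{duffing}
\psi'=p\psi/2,\qquad\psi''=\nu\psi-\psi^3 .
\end{equation}
The nonconstant positive periodic solutions of the second equation are $\sqrt2\,b\,\dn(b(s-s_0),k)$ with $0<k<1$. Their minimal period is $2K/b$, so $b=jK$ for an integer $j\ge1$. The integer $j$ is odd, since otherwise $u^2=uv$ would be constant. The condition on the mean reads $2j^2KE=\alpha$.

Put $k'=\sqrt{1-k^2}$. We have $2E=\int_0^K(\dn^2+k'^2\dn^{-2})>2k'K$, so
\[
\frac{d(KE)}{dk}=\frac{E^2-k'^2K^2}{kk'^2}>0 .
\]
Thus $2KE$ increases from $\pi^2/2$ to $\infty$. Apart from the constant, $\mathcal P$ consists of at most one orbit for each odd $j$ with $j^2\pi^2/2<\alpha$. On each orbit $F$ is periodic and nonincreasing, hence constant.

(c) and (d). Take an element $\psi^2$ of $\mathcal P$, and let $p_*$ be its value of $p$. Then $2\psi'(1)=p_*\psi(1)$ and $2\psi'(0)=-p_*\psi(0)$. Together with (\ref{duffing}), this says that $\psi$ is a critical point of
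\[
\int_0^1(2\psi'^2-\psi^4+2\nu\psi^2)-p_*\big(\psi(0)^2+\psi(1)^2\big),
\]
with $p_*$ and $\nu$ held fixed. On the sphere where $\int\psi^2$ is fixed, this functional differs from $F$ by a constant. At a local minimum of $F$ we must therefore have
\[
Q(h):=2\int_0^1\big(h'^2+(\nu-3\psi^2)h^2\big)-p_*\big(h(0)^2+h(1)^2\big)\ge0
\qquad\text{whenever }\int_0^1h\psi=0 .
\]
For the constant profile, $Q(\cos\pi\tau)=\pi^2-2\alpha$. So it is not a local minimum when $\alpha>\pi^2/2$.

For $j\ge3$ we use a Sturm-type argument. The zeros of $\psi'$ are simple and $1/j$ apart, so $[0,1]$ contains three consecutive zeros $\tau_1<\tau_2<\tau_3$. Let $h=\psi'\mathbf 1_{[\tau_1,\tau_3]}$. The interval is a full period, so $\int h\psi=0$. Differentiating (\ref{duffing}) and integrating by parts gives $Q(h)=0$. If $Q$ were nonnegative on $\psi^\perp$, then $h$ would minimize it there. It would then solve $-h''+(\nu-3\psi^2)h=\text{const}\cdot\psi$ weakly and be $C^1$ on $(0,1)$. But $h$ has corners at $\tau_1$ and $\tau_3$, and one of these points is interior. So these profiles are not local minima.

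By (F1), $F$ has a minimizer. The minimum is negative, because $F(\delta e^{\alpha\tau})=-2\alpha\delta+O(\delta^2)$. Along the solution started from a minimizer $F$ stays constant, so this solution cannot vanish. By (a), every minimizer lies in $\mathcal P$. The only remaining candidates are the constant when $\alpha\le\pi^2/2$, and the orbit $j=1$ when $\alpha>\pi^2/2$. Hence the minimizers form $\M$, and (d) follows.

It remains to evaluate the minimum. For the constant, $F=-\alpha^2+\alpha^3/6$. For the wave take the profile from crest to trough, where $p=0$. Then
\[
F=4K^3\int_0^K(\dn'^2-\dn^4)\,dz+\frac{\alpha^3}6 .
\]
Now use $\dn'^2=(1-\dn^2)(\dn^2-k'^2)$ and the integrals $\int_0^K\dn^2=E$ and $3\int_0^K\dn^4=2(2-k^2)E-k'^2K$ \cite{BF}. With $\alpha=2KE$ this gives $F=-\Phi(\alpha)$.
\end{proof}

We can now verify the stated properties of $\Phi$. Differentiating (\ref{F}) in $\alpha$ at the minimizer gives, for $\alpha>\pi^2/2$,
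\[
\Phi'(\alpha)=2K^2(2-k^2)-\alpha^2/2=2K^2(2-k^2-E^2).
\]
This is negative, because a quarter of the ellipse with semi-axes $1$ and $k'$ has length $E$ and chord $\sqrt{2-k^2}$. Since $4<\pi^2/2$, the unique maximum is at $\alpha=4$. As $k\to0$,
\[
\alpha=\frac{\pi^2}2\Big(1+\frac{k^4}{32}+O(k^6)\Big),\qquad
2K^2(2-k^2)=\pi^2\Big(1+\frac{3k^4}{32}+O(k^6)\Big).
\]
So $\Phi'$ is continuous at $\pi^2/2$, while $\Phi''$ jumps from $2-\pi^2/2$ to $6-\pi^2/2$. As $k\to1$, put $\ell=\log(4/k')$. Then $K=\ell+O(k'^2\ell)$ and $E=1+\frac12k'^2(\ell-\frac12)+O(k'^4\ell)$, which gives $\Phi\sim2\ell^3k'^2\sim4\alpha^3e^{-\alpha}$.

\begin{lemma}\label{paths}
Let $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $\varphi(1)>0$, then for every large $T$ there is a positive path from $\varphi$ with $u_{[T]}\in\M$ and $S_T(u)<\varepsilon$.
\item[(b)] Let $\omega$ be a positive $H^1$ profile. There is an integer $T$ such that every element of $\M$ is joined to $\omega$ in time $T$ by a positive path of action less than $F(\omega)+\Phi+\varepsilon$.
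\end{itemize}
\end{lemma}

\begin{proof}
(a) Follow the solution from $\varphi$. For $s\ge1$ its free energy is finite and nonincreasing, so $u$ and $u'$ are bounded by (F1). There are times $s_n\to\infty$ with $u(s_n)\ge\alpha/2$, since otherwise $u$ would eventually grow exponentially. A subsequence of $u(s_n+\cdot)$ converges locally uniformly to a positive solution on $\mathbb R$. By (F2), $F$ is constant along this limit. By Lemma \ref{landscape}(a), the profiles of $u$ come arbitrarily close to some $\chi\in\mathcal P$.

Any profile uniformly close to $\chi$ can be joined in time $2$, at small cost, to any $\chi'$ close to $\chi$ in $H^1$. On $[0,1]$ take the periodic solution through $\chi$, plus an affine function that matches the endpoints. On $[1,2]$ take $\chi'$. This path is close to the periodic solution in $H^1(0,2)$ and uniformly on $[-1,0]$, so its action is small.

If $\chi\in\M$, take $\chi'=\chi$ and then follow the solution for as long as desired. Otherwise choose $\chi'$ with $F(\chi')<F(\chi)$, by Lemma \ref{landscape}(d), and repeat. The number of repetitions is at most the number of values of $F$ on $\mathcal P$. So the total action can be made smaller than $\varepsilon$.

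(b) Apply (a) to the reflection of $\omega$, and reverse the path. The set $\M$ is invariant under reflection. By (\ref{db}) we obtain a path from one element of $\M$ to $\omega$, with action less than $F(\omega)+\Phi+\varepsilon/2$. Any two elements of $\M$ can be joined in any large time $T'$ with action $O(1/T')$. To do so, use $\bar u(s+\sigma(s))$, where the phase $\sigma$ changes linearly by at most $2$ on $[0,T'-1]$ and is constant elsewhere. This path has $u'-up=O(1/T')$. Concatenate the two paths.
\end{proof}

\subsection*{Lifetime of the activity}

Write $\M_\rho$ for the open $\rho$-neighborhood of $\M$ in the uniform norm. We first turn the paths above into estimates that are uniform in the microscopic state.

\begin{lemma}\label{return}
Let $\varepsilon,\rho>0$.
\begin{itemize}
\item[(a)] There is an even $T$ with the following property for large $N$. From every state, with probability at least $e^{-\varepsilon\Omega}$, the network either is silent at time $T$ or has its profile in $\M_\rho$ at one of the times $2,4,\dots,T$.
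\item[(b)] Let $\omega$ be a positive $H^1$ profile. There are an integer $T$ and $\rho'>0$ such that, for large $N$ and every initial state with profile in $\M_{\rho'}$,
\[
\PP\big(\|u^N_{[T]}-\omega\|<\rho\big)\ge e^{-\Omega(F(\omega)+\Phi+\varepsilon)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{apriori}(b), with probability at least $1/2$ the profile at time $2$ is bounded by $L_0$. If $u^N(2)\le\varepsilon/(2B)$, apply Lemma \ref{apriori}(c). Otherwise the state is $L$-macroscopic for a fixed $L$. It suffices to treat such states, with $\varepsilon/2$ in place of $\varepsilon$.

If no $T$ worked, there would be sizes $N_j\to\infty$ and $L$-macroscopic states that visit $\M_\rho$ at one of the times $2,\dots,2j$ with probability below $e^{-\varepsilon\Omega/2}$. A subsequence of their profiles converges weakly to some $\varphi$ with $\varphi(1)>0$. This contradicts Lemmas \ref{paths}(a) and \ref{ldp}(b).

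(b) Take $T$ from Lemma \ref{paths}(b), applied with $\varepsilon/2$. If no $\rho'$ worked, a sequence of offending profiles would converge uniformly to an element of $\M$. This contradicts Lemma \ref{ldp}(b).
\end{proof}

\begin{lemma}\label{early}
For each $L$ there is $c>0$ such that $\PP(D\le me^{c\Omega})\to0$, uniformly over $L$-macroscopic initial states.
\end{lemma}

\begin{proof}
Every solution satisfies $u'\le\alpha u$. For $s\ge1$ this gives $\int_{s-1}^su\ge e^{-\alpha}u(s)$, and so $u'\le u(\alpha-e^{-\alpha}u)$. Hence $u\le L_1$ for $s\ge2$, with $L_1$ depending only on $\alpha$. Then $p\ge-L_1$ for $s\ge3$, and in the same way $u'\ge u(\alpha-e^{L_1}u)$ for $s\ge4$.

We may assume $L\ge\max(2L_1,4e^{L_1}/\alpha)$. For $L$-macroscopic initial profiles, $u(4)$ has a positive lower bound. So there is an integer $T$ at which all these solutions are $(L/2)$-macroscopic. By Lemma \ref{ldp}(a) and compactness, an $L$-macroscopic state fails to be $L$-macroscopic at time $T$ with probability at most $e^{-2c\Omega}$, for some $c>0$. Sum this bound over $\lceil e^{c\Omega}\rceil$ consecutive intervals.
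\end{proof}

Next we show that the network rarely climbs in free energy, even over exponentially long times. The functional $F$ is not continuous, so we replace it by
\[
F_\beta(\varphi)=\inf_\chi\big\{F(\chi)+\beta\|\varphi-\chi\|\big\}.
\]
This function is $\beta$-Lipschitz, is at least $-\Phi$, and equals $-\Phi$ on $\M$. By (F1) the infimum is attained, and $F_\beta$ increases to $F$ on $C[0,1]$ as $\beta\to\infty$.

\begin{lemma}\label{climb}
Let $h>-\Phi$ and $\eta>0$. For every large $\beta$ there is $c>0$ such that, for large $N$ and every initial state with profile in $\M_{\eta/\beta}$,
\[
\PP\big(F_\beta(u^N_{[2n]})\ge h\text{ for some integer }n\le e^{c\Omega}\big)\le e^{-\Omega(h+\Phi-3\eta)}.
\]
\end{lemma}

\begin{proof}
Put $X_n=F_\beta(u^N_{[2n]})$, and let $V=F(\mathcal P)\cup\{0\}$, a finite set. Fix a small $\zeta>0$. We claim the following for large $N$, uniformly over states with $X_0\le h$.
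\begin{itemize}
\item[(A)] For each $\delta>0$, if $\beta$ is large then $\EE\,e^{\Omega(X_1\wedge h-X_0)}\le e^{\delta\Omega}$.
\item[(B)] There is $\gamma>0$ such that, if $\beta$ is large and $\dist(X_0,V)\ge\zeta$, then $\PP(X_1\ge X_0)\le e^{-\gamma\Omega}$.
\end{itemize}

Fix $\beta$ and take a sequence of such states with $X_0\to x$. By (F1), a subsequence of their profiles converges weakly to a profile $\varphi$ such that
\begin{equation}\label{near}
\|\varphi-\chi\|\le(h+\Phi)/\beta\quad\text{for some $\chi$ with }F(\chi)\le x\le h.
\end{equation}
We apply Lemma \ref{ldp}(a), and for (A) also Varadhan's upper bound for the bounded continuous function $F_\beta\wedge h$. Since $F_\beta\le F$, it is enough to prove two statements about paths from profiles satisfying (\ref{near}), for large $\beta$:
\begin{itemize}
\item[(A$'$)] $F(u_{[2]})\wedge h-x\le S_2(u)+\delta/2$.
\item[(B$'$)] If $\dist(x,V)\ge\zeta$ and $F(u_{[2]})\ge x-\gamma$, then $S_2(u)\ge2\gamma$.
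\end{itemize}

Suppose that one of them fails for paths $u^j$ with $\beta_j\to\infty$, and in case (B$'$) with $\gamma_j\to0$. In both cases the actions are bounded. Along a subsequence the numbers $x$ converge to a limit, still denoted $x$. The paths converge uniformly on $[-1,2]$ to a path $u$ with $F(u_{[0]})\le x$. By (F2), lower semicontinuity of $S_1$, and (\ref{db}),
\[
\limsup_j\big(F(u^j_{[2]})-S_2(u^j)\big)\le F(u_{[2]})-S_2(u)\le F(u_{[0]})\le x.
\]
This contradicts the failure of (A$'$). In case (B$'$) the path $u$ is a solution, and the display forces $F(u_{[2]})=F(u_{[0]})=x$. If $u(0)=0$, then $x=0$. Otherwise $u_{[0]}\in\mathcal P$ by Lemma \ref{landscape}(a). Either way $x\in V$, a contradiction. This proves (A) and (B).

We may assume $\gamma\le\zeta/2$. Take $\delta=\zeta\gamma/2$, and define
\[
g(x)=(1-\zeta)\,\big|\{y\in[-\Phi,x\wedge h]:\dist(y,V)\ge2\zeta\}\big|,\qquad Y_n=g(X_n),
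\]
where $|\cdot|$ is Lebesgue measure. Since $V$ is finite, $g(h)\ge h+\Phi-\eta$ if $\zeta$ was chosen small enough.

Suppose $X_0\le h$. If $\dist(X_0,V)<\zeta$, then $Y_1>Y_0$ requires $X_1\wedge h-X_0\ge\zeta$. By (A) this has probability at most $e^{(\delta-\zeta)\Omega}\le e^{-\gamma\Omega}$. If $\dist(X_0,V)\ge\zeta$, then (B) gives the same bound on $\PP(Y_1>Y_0)$. By H\"older's inequality,
\[
\EE\,e^{\Omega(Y_1-Y_0)}\le1+\big(\EE\,e^{\Omega(X_1\wedge h-X_0)}\big)^{1-\zeta}\,\PP(Y_1>Y_0)^\zeta\le1+e^{-\delta\Omega}.
\]
If $X_0>h$, then $Y_1\le Y_0$ and this bound is trivial. So $(1+e^{-\delta\Omega})^{-n}e^{\Omega Y_n}$ is a supermartingale. On $\M_{\eta/\beta}$ we have $Y_0\le\eta$. The maximal inequality now gives the lemma with $c=\delta$.
\end{proof}

We combine the last estimate with the returns to $\M$. Let $a,\eta>0$ and $h>-\Phi$, and let $\beta$ be large. For large $N$, every initial state, and every $s\in m^{-1}\mathbb N$ with $s\ge e^{a\Omega}$,
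\begin{equation}\label{key}
\PP\big(F_\beta(u^N_{[s]})\ge h,\ u^N(s-4)>0\big)\le e^{-\Omega(h+\Phi-4\eta)}.
\end{equation}
To prove this, choose $\varepsilon$ with $3\varepsilon<\min(a,c,\eta)$, where $c$ comes from Lemma \ref{climb}. Take $T$ from Lemma \ref{return}(a), with $\rho=\eta/\beta$. Consider the $\lceil e^{2\varepsilon\Omega}\rceil$ consecutive intervals of length $T$ that end at $s-4$. The probability of surviving them without visiting $\M_\rho$ at a time of the form $s-2n$ is at most $\exp(-e^{\varepsilon\Omega})$. Only values $n\le e^{3\varepsilon\Omega}$ occur. Apply Lemma \ref{climb} from each of these times and add the bounds. This gives (\ref{key}).

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Lower bound.} Let $\eta$ be small, and take $\beta$ so large that $F_\beta(0)\ge-\eta$. If $s-2<D/m\le s-1$, then $u^N_{[s]}=0$ and $u^N(s-4)>0$. Let $c$ be as in Lemma \ref{early}. By (\ref{key}) with $h=-\eta$, this event has probability at most $e^{-\Omega(\Phi-5\eta)}$ for each integer $s\ge e^{c\Omega}$. Summing over $s$ and using Lemma \ref{early}, we get
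\[
\PP\big(D\le me^{\Omega(\Phi-6\eta)}\big)\to0 .
\]
This also gives the lower bound for $\EE D$.

\emph{Upper bound.} Let $\omega$ be a small constant $\delta$. Apply in turn Lemma \ref{return}(a), Lemma \ref{return}(b) with $\rho=\delta$, and Lemma \ref{apriori}(c). From every state, the network falls silent within a bounded time with probability at least
\[
\tfrac12\exp\big[-\Omega(\Phi+F(\delta)+2\varepsilon+2B\delta)\big].
\]
Since $F(\delta)\to0$ as $\delta\to0$, the Markov property gives
\begin{equation}\label{mean}
\EE D\le m\,e^{\Omega(\Phi+o(1))}\quad\text{uniformly over all initial states.}
\end{equation}
Markov's inequality gives the upper bound in probability.

\emph{Bounded $\Omega$.} By Lemma \ref{apriori}(b) and (c), $\PP(D\le3m)\ge\frac12e^{-B\Omega L_0}-o(1)$ from every state. Hence $\EE D=O(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Given $\rho>0$, (F1) provides $h>-\Phi$ such that $F\ge h$ outside $\M_{\rho/2}$. Then $F_\beta\ge h$ outside $\M_\rho$ for large $\beta$. By Theorem \ref{T1}, the network is active at time $s_N$ with probability tending to one. Now (\ref{key}), with small $\eta$, shows that $u^N_{[s_N]}\in\M_\rho$ with probability tending to one.

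For the upper bound, let $-\Phi<h<F(\omega)$. If there is no such $h$, the bound is trivial. For large $\beta$ we have $F_\beta(\omega)>h$. A small ball around $\omega$ then consists of positive profiles with $F_\beta\ge h$. Apply (\ref{key}), and let $\eta\downarrow0$ and $h\uparrow F(\omega)$.

For the lower bound we may assume $F(\omega)<\infty$. Take $T$ and $\rho'$ from Lemma \ref{return}(b). By the first part, the profile at time $s_N-T$ is in $\M_{\rho'}$ with probability tending to one. Apply that lemma from this time, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection*{Avalanche statistics}

An avalanche started from one node first behaves like a slightly supercritical branching process. If it reaches macroscopic size, Theorem \ref{T1} takes over.

\begin{proof}[Proof of Theorem \ref{T3}]
Lemma \ref{apriori}(c) gives $\PP(D>m)=O(1/m)$. For $a>\Phi$, apply (\ref{mean}) and Markov's inequality at step $m$. The result is $\PP(D>me^{a\Omega})=o(1/m)$.

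Let $0<a<\Phi$, and fix a small $\delta<a/B$. Let $\sigma$ be the first step with $x_t=0$ or $x_t\ge\delta\Omega m$. Before $\sigma$ we have $|R_t|/N\le\delta/m$ and $\pi_i=O(m^{-2})$. By the first two conditions in (\ref{weights}), the conditional mean of $x_{t+1}$ is then $x_t[1+(\alpha+O(\delta))/m]$ for large $N$. For $\theta\in[\alpha,3\alpha]$, independence of the firings gives
\[
\log\EE_t\,e^{-\theta(x_{t+1}-x_t)/m}=\frac{\theta x_t}{m^2}\Big(\frac\theta2-\alpha+O(\delta)\Big),
\]
where $\EE_t$ is expectation given the past up to step $t$. So $e^{-\theta x_{t\wedge\sigma}/m}$ is a supermartingale for $\theta_-=2\alpha-C\delta$ and a submartingale for $\theta_+=2\alpha+C\delta$. Since $\sigma\le D<\infty$, optional stopping yields
\[
1-e^{-\theta_-/m}\le\PP(x_\sigma>0)\le\frac{1-e^{-\theta_+/m}}{1-e^{-\theta_+\delta\Omega}} .
\]
Thus $m\,\PP(x_\sigma>0)=2\alpha+O(\delta)+o(1)$.

By Lemma \ref{apriori}(c), $\PP(\sigma>(n+1)m)\le Cm^{-1}(1-\frac12e^{-B\delta\Omega})^n$. Therefore $\PP(\sigma>me^{a\Omega})=o(1/m)$ and $\EE\sigma\le Cme^{B\delta\Omega}$. A Chernoff bound at each step before $\sigma$ gives
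\[
\PP(x_\sigma>2\delta\Omega m)\le e^{-c\delta\Omega m}\,\EE\sigma=o(1/m).
\]
Outside these two exceptional events there are two cases. If $x_\sigma=0$, then $D\le me^{a\Omega}$. If $x_\sigma>0$, the state at step $\sigma$ is $(1/\delta)$-macroscopic, and Theorem \ref{T1} gives $D>me^{a\Omega}$ with conditional probability tending to one. Let $\delta\downarrow0$.
\end{proof}

\section*{Concluding Remarks}

In the range $\lambda=1+\alpha/m$, the self-sustained dynamics found in ref.~\cite{MMV} is controlled by $N/m^3$ and $\alpha$. When $N$ is comparable to $m^3$, the activity lasts for a bounded number of refractory periods on average. When $N\gg m^3$ it is metastable, with the exponent (\ref{Phi}). In this limit oscillations begin at $\lambda-1\sim\pi^2/(2m)$, and their period is $2m$ to leading order, as observed in ref.~\cite{MMV}.

Stronger coupling does not always prolong the activity. Within this range the lifetime exponent is largest at $\lambda=1+4/m$, shortly before oscillations begin. Failure of activity that spreads too quickly has been seen in small-world networks of neurons \cite{RRS}, and Eq.~(\ref{Phi}) quantifies a related effect. It also gives an exactly solved instance of the second-order singularity found numerically in ref.~\cite{SM}.

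We have determined the exponent of the lifetime, but not its prefactor. Our results do not cover fixed $m$, sparse networks, or $\lambda-1\gg1/m$. They also do not address the exponents of the threshold-defined avalanches of ref.~\cite{MMV}. The symmetry (\ref{db}) is a property of the limiting action, not of the microscopic chain. Its proof uses the identity $p'=v-u$, which holds because all nodes have the same refractory period. It would be interesting to know how the exponent changes when this period is random.

\section*{Appendix\\Fluctuations of the quenched network}

Put $\xi_t=x_t/(\Omega m)$ and $U_t=m^{-1}\sum_{j=0}^{m-1}\xi_{t-j}$, so that $|R_t|/N=U_t/m$. Let $\mu_t=\EE_tx_{t+1}=\sum_{i\notin R_t}\pi_i$. By (\ref{weights}),
\[
\sum_{i\notin R_t}y_i=x_t\Big(\lambda+o\Big(\frac1m\Big)-\frac{\lambda U_t}m\Big)+O\big(\sqrt{\Omega\xi_tU_t}\big),
\qquad\sum_iy_i^2\le\frac{C\Omega\xi_t^2}m .
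\]
If $\Omega$ is bounded below, every state therefore satisfies
\begin{equation}\label{crude}
\mu_t\le(1+C/m)x_t,\qquad m\,\EE_t(\xi_{t+1}-\xi_t)\le C\xi_t-\tfrac12\xi_tU_t+C .
\end{equation}
The first bound uses only the column sums. If $\Omega\to\infty$, then uniformly for bounded $\theta$, $\xi_t$ and $U_t$,
\begin{align}
H_t(\theta)&:=\log\EE_t\,e^{\Omega\theta(\xi_{t+1}-\xi_t)}
=\sum_{i\notin R_t}\log\big(1+\pi_i(e^{\theta/m}-1)\big)-\frac{\theta x_t}m\nonumber\\
&=\frac\Omega m\Big[\theta\xi_t(\alpha-U_t)+\frac12\theta^2\xi_t+o(1)\Big].\label{cumulant}
\end{align}

\begin{proof}[Proof of Lemma \ref{apriori}]
(a) For $\theta\ge0$ we have $\EE_te^{\theta x_{t+1}/m}\le\exp((e^{\theta/m}-1)\mu_t)$. By (\ref{crude}), $\exp(\Omega e^{-C't/m}\xi_t)$ is a supermartingale for a large constant $C'$. Apply the maximal inequality.

(b) For $0\le n<m$, let $\Sigma_n=m^{-1}\sum_{t=n}^{m-1}\xi_t$ and $Z_n=\EE\Sigma_n$, with $Z_m=0$. We have $m^{-1}\sum_{t=n}^{m-1}\xi_tU_t\ge\Sigma_n^2/2$. Sum the second bound in (\ref{crude}) over $n\le t<m$, and use $\xi_m\ge0$ and Jensen's inequality. This gives
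\[
\tfrac14Z_n^2\le\EE\xi_n+CZ_n+C=m(Z_n-Z_{n+1})+CZ_n+C .
\]
While $Z_n$ exceeds a constant $C_1$, it follows that $1/Z_{n+1}\ge1/Z_n+1/(8m)$. Since $Z_n$ is nonincreasing, $Z_{\lceil m/2\rceil}\le\max(C_1,16)$, whatever the initial state. So $\EE\xi_t\le C$ for some $t<m$. From that step on, apply the maximal inequality to the supermartingale $(1+C/m)^{-t}\xi_t$.

(c) Let $z_t=B/(B+m-t)$ and $G_t=(1-z_t)^{x_t}$ for $0\le t\le m$, so that $G_m=\mathbf 1_{\{x_m=0\}}$. Stop when $x_t$ first exceeds $N/(4C_0)$. Before then $\pi_i\le1/4$, and
\[
\EE_tG_{t+1}=\prod_{i\notin R_t}(1-z_{t+1}\pi_i)\ge e^{-z_{t+1}(1+z_{t+1}/4)\mu_t}\ge e^{-z_t(1+z_t/2)x_t}\ge G_t .
\]
The middle inequality holds for a large constant $B$ and $m\ge B$. It follows from (\ref{crude}), $z_{t+1}\le z_t(1+2z_t/B)$ and $1/m\le2z_t/B$. Optional stopping gives
\[
e^{-Bx_0/m}\le G_0\le\PP(x_m=0)+(1-z_0)^{N/(4C_0)}\le\PP(D\le m)+e^{-cN/m}.\qedhere
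\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{ldp}]
(a) We first prove exponential tightness in $C[0,T]$. By Lemma \ref{apriori}(a), we may stop the process at a large level $L$. Use (\ref{cumulant}) with $\theta=\pm\Theta$ and the maximal inequality for the associated exponential martingales. The stopped path then moves by more than $\rho$ from its starting value, within a given interval of length $\delta$, with probability at most
\[
2\exp\big[-\Omega\big(\Theta\rho-\delta\,C(\Theta,L)\big)\big].
\]
Choose $\Theta$ large and then $\delta$ small, and sum over $O(T/\delta)$ intervals. This gives exponential tightness.

For $\theta\in C^1[0,T]$, the variable
\[
\mathcal E_\theta=\exp\sum_{t=0}^{mT-1}\Big(\Omega\,\theta(t/m)(\xi_{t+1}-\xi_t)-H_t(\theta(t/m))\Big)
\]
has mean one. Let $u$ be a path from $\varphi$. Summation by parts, (\ref{cumulant}), and weak convergence of the initial profiles give
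\begin{equation}\label{density}
\Omega^{-1}\log\mathcal E_\theta=J_\theta(u)+O(\rho)+o(1)\quad\text{on the event }\max_{[0,T]}|u^N-u|<\rho .
\end{equation}
This event therefore has probability at most $\exp[-\Omega(J_\theta(u)-O(\rho)-o(1))]$. A small ball around a function with $u(0)\ne\varphi(1)$ has probability zero for large $N$. By (\ref{dual}) and finite covering we obtain the upper bound for compact sets. Exponential tightness extends it to closed sets.

(b) First let $u$ solve $u'=u(p+\theta)$ with $\theta\in C^1$. Under the law with density $\mathcal E_\theta$, the nodes still fire independently given the past, with probabilities at most $e^{\|\theta\|/m}\pi_i$. So Lemma \ref{apriori}(a) remains valid. The new conditional cumulant is $H_t(\theta(t/m)+\cdot)-H_t(\theta(t/m))$. It has the form (\ref{cumulant}) with $\alpha$ replaced by $\alpha+\theta(t/m)$.

The proof of (a) thus applies to the new law, with $p+\theta$ in place of $p$. The new action has compact sublevel sets and vanishes only at $u$. Hence $u^N\to u$ in probability under the new law. By (\ref{density}), the original probability of the $\rho$-ball around $u$ is at least $\exp[-\Omega(J_\theta(u)+O(\rho)+o(1))]$. Here $J_\theta(u)=\frac12\int\theta^2u=S_T(u)$, and $\rho$ can be decreased at will.

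For a general positive path of finite action, $\theta=u'/u-p$ lies in $L^2$. Approximate it in $L^2$ by $C^1$ functions $\theta_j$. By Gronwall's inequality, the solutions of $u'=u(p+\theta_j)$ from $\varphi$ converge uniformly to $u$. Their actions converge to $S_T(u)$, which proves (b).
\end{proof}

\end{document}
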